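\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\An}{A_{\mathrm n}}
\newcommand{\Bn}{B_{\mathrm n}}
\newcommand{\Fn}{F_{\mathrm n}}
\newcommand{\Gn}{G_{\mathrm n}}
\newcommand{\Rn}{R_{\mathrm n}}
\newcommand{\uid}{u_{\mathrm{id}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Robust Decoupled Input Filtering from Constants to Polynomials of Any Degree, with an Order-Optimal LTI Decay Rate under Unknown Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

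\begin{document}
\maketitle

\begin{abstract}
Cichella and Marconi showed that a decoupled input filter preserves robust regulation of polynomial signals under a small-gain condition, which must be checked anew for each degree $N$. We consider their architecture for a compact set of plants that contains a stable nominal model, with an unknown constant input delay in $[0,\bar\tau]$. If any linear time-invariant (LTI) error-feedback controller robustly regulates constants, then the architecture, with suitable gains and filter, robustly regulates every degree $N$ at an exponential rate of at least $c/(N+1)$. Likewise, one robustly stable design yields such designs for all higher degrees. No finite-dimensional LTI controller improves on the order $1/N$ if $\bar\tau>0$, or if the set has a nonminimum-phase interior point. For stable plants, an explicit filter reduces the small-gain test to an eigenvalue condition at zero frequency. For stable square plants with norm-bounded uncertainty, this condition is equivalent to non-resonance, which every regulator requires, and the optimal LTI rate has order $1/((N+1)\bar\tau)$ for $\bar\tau\ge1$.
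\end{abstract}

\section{Introduction}

A robust linear regulator must contain a model of the signals that it tracks or rejects \cite{fw}. For polynomials of degree $N$, this means $N+1$ integrators per error channel. High degrees arise when polynomials describe planned trajectories or approximate unstructured signals. It is therefore natural to ask what the degree costs, both in robustness and in speed.

Cichella and Marconi \cite{cm} proposed an architecture that smooths the input of such a regulator and allows the gains and the filter to be designed separately. Their main theorem states that stability and regulation survive additive errors in the plant matrices if a small-gain inequality holds. The inequality is only sufficient, and its terms depend on $N$. It does not say whether an uncertainty tolerated at one degree can be tolerated at the next. Indeed, their perturbed scalar example becomes unstable at $N=7$ \cite[Table~1]{cm}. The theorem also gives no convergence rate and does not cover delays.

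Several qualitative answers are known. Low-gain controllers regulate a given stable plant \cite{davison}, also for polynomial signals \cite{hp}, and integral action of any order can be added to a stabilizing controller \cite{gk}. For sets of stable plants and constant signals, the classical condition places the eigenvalues of a static gain in the right half-plane \cite{morari,mz}. Necessary conditions and a sufficient condition for finite sets are given in \cite{gundes}. The effect of regulation on the coprime-factor stability margin is determined in \cite{cs}. Fast disturbance observers reject polynomials for uncertain minimum-phase plants \cite{park}, and the time constant of a single-input observer with a fixed filter shape can be optimized globally \cite{kc}.

Work on delays includes limits on the delay margin of unstable plants \cite{mm}, low-gain designs for unknown delay \cite{wl}, and decay-rate assignment by delayed static feedback \cite{bb}. To our knowledge, none of these results determines how the best robust decay rate, over controllers of all orders, depends on the degree of the exogenous signal.

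We determine this dependence for a compact set of plants containing a stable nominal model, with a constant input delay in $[0,\bar\tau]$ common to all channels. All controllers are finite-dimensional and linear time-invariant (LTI). There are three contributions.
\begin{itemize}
\item One robustly stable design, whether or not it passes the small-gain test, yields designs of all higher degrees for the same plants, with rate $c/(N+1)$. The existence of any error-feedback regulator for constants also suffices (Theorem~\ref{thm:main}).
\item If all plants are stable and a static mismatch matrix has no eigenvalue in $(-\infty,0]$, an explicit filter works for any degree and any delay bound (Theorem~\ref{thm:static}). For stable square plants with norm-bounded uncertainty, this condition is necessary and sufficient for regulation to be possible at all (Corollary~\ref{cor:ball}).
\item If $\bar\tau>0$, or if the set has a nonminimum-phase interior point, no controller has a rate of better order than $1/N$, even with full state measurement. For square plants and $\bar\tau>0$, the rate is at most $24/((N+1)\bar\tau)$ (Theorem~\ref{thm:limit}).
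\end{itemize}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:approach} shows how to raise the degree of a design, and Section~\ref{sec:robust} treats uncertain plants. The upper bounds are proved in Section~\ref{sec:limits}. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusions}.

\section{Problem Formulation}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bu(t-\tau)+Pw(t),\qquad e=Cx+Qw,
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $e\in\R^p$. The entries of $w$ form a basis of the polynomials of degree at most $N$. The pair $(A,B)=(\An+\Delta A,\Bn+\Delta B)$ belongs to a compact set $\U$ of real pairs, and $\tau\in[0,\bar\tau]$ with $\bar\tau\ge0$. ``Every plant'' means every such triple $(A,B,\tau)$.

We call $z\in\CC$ a \emph{zero} of $(A,B)$ if
\[
\operatorname{rank}\begin{bmatrix}A-zI&B\\ C&0\end{bmatrix}<n+p.
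\]
Matrix norms are spectral norms. We write
\[
R=(sI-A)^{-1},\qquad \Rn=(sI-\An)^{-1},\qquad \Gn=C\Rn\Bn,\qquad
\CC_\alpha=\{s:\re s\ge-\alpha\}.
\]

\begin{assum}\label{asm}
The nominal pair $(\An,\Bn)$ belongs to $\U$ and has no zero at the origin, and $\An$ is Hurwitz.
\end{assum}

This assumption is in force throughout. It implies that $\Gn(0)$ and $C$ have rank $p$. The other plants in $\U$ may be unstable.

The architecture of \cite{cm} is
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\dot\eta&=D\eta+\Upsilon(e-C\chi), &\qquad \dot\chi&=\An\chi+\Bn(u-\uid),\\
\uid&=K_x(x-\chi)+K_\eta\eta, & u(s)&=W(s)\uid(s).
\end{aligned}
\end{equation}
Here $\eta\in\R^{p(N+1)}$, $D^{N+1}=0$, and the square matrix $[\,\Upsilon\ \ D\Upsilon\ \cdots\ D^N\Upsilon\,]$ is nonsingular. If $\dot\eta=D\eta+\Upsilon y$, then $\eta^{(N+1)}=\sum_{i=0}^N D^{N-i}\Upsilon y^{(i)}$. Hence, as observed in \cite{cm},
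\begin{equation}\label{eq:imp}
\eta\text{ is a polynomial of degree at most }N\quad\Longrightarrow\quad y\equiv0.
\end{equation}

A \emph{design of degree $N$} consists of gains for which
\[
\Fn=\begin{bmatrix}\An+\Bn K_x&\Bn K_\eta\\ \Upsilon C&D\end{bmatrix}
\]
is Hurwitz, and a stable, strictly proper, real rational filter with $W(s)=I_m+O(s^{N+1})$ at the origin. The filter has a minimal realization with state matrix $A_W$. Set
\[
T_x=[\,I_n\ \ 0\,](sI-\Fn)^{-1}\begin{bmatrix}I_n\\0\end{bmatrix},\qquad
T_u=[\,K_x\ \ K_\eta\,](sI-\Fn)^{-1}\begin{bmatrix}I_n\\0\end{bmatrix}.
\]
Theorem~1 of \cite{cm} states that, for $\tau=0$, a design gives internal stability and $e\to0$ whenever
\begin{equation}\label{eq:sg}
\big\|\Delta A\,\big(T_x+\Rn\Bn(W-I)T_u\big)+\Delta B\,WT_u\big\|_\infty<1.
\end{equation}

We compare \eqref{eq:ctrl} with all \emph{controllers}, that is, all proper, finite-dimensional, real LTI systems with inputs $x,e$ and output $u$. For $w=0$ the closed loop has the form $\dot\zeta(t)=M_0\zeta(t)+M_1\zeta(t-\tau)$, with characteristic function
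\[
h(s)=\det(sI-M_0-e^{-s\tau}M_1).
\]
Its solutions all decay with an exponent larger than $\alpha$ exactly when $h$ has no zero in $\CC_\alpha$ \cite{hale}.

A controller \emph{regulates degree $N$ at rate $\alpha\ge0$} if, for every plant, $h$ has no zero in $\CC_\alpha$ and $e\to0$ for all $P$, $Q$ and initial conditions. If no rate is mentioned, we mean $\alpha=0$. Let $\alpha_N^\star$ be the supremum of the achievable rates over all controllers, and let $\alpha_N^{\mathrm f}\le\alpha_N^\star$ be the supremum over designs of degree $N$. Our aim is to dispense with \eqref{eq:sg} and to find the order of these two quantities.

\section{Proposed approach}\label{sec:approach}

We begin with an exact test for a given design. Define
\[
\K_\eta=K_\eta(sI-D)^{-1}\Upsilon,\qquad \K=K_x+\K_\eta C,\qquad
V=-(I-\K\Rn\Bn)^{-1}\K.
\]
Then $V(s)=-T_u(s)\,(sI-\An)$, so $V$ is proper and its poles are eigenvalues of $\Fn$. Moreover,
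\begin{equation}\label{eq:detF}
\det(sI-\Fn)=s^{p(N+1)}\det(sI-\An)\det(I-\K\Rn\Bn).
\end{equation}
The plant mismatch is $\Xi=RBe^{-s\tau}-\Rn\Bn$. For $Z\in\CC^{m\times n}$, let
\begin{equation}\label{eq:g}
g(s,Z)=\det\begin{bmatrix}sI-A&-Be^{-s\tau}\\ Z&I-Z\Rn\Bn\end{bmatrix}
=\det(sI-A)\det(I+Z\Xi).
\end{equation}
The first expression is also defined at unstable eigenvalues of $A$.

\begin{lem}\label{lem:test}
For a design of degree $N$,
\begin{equation}\label{eq:h}
h(s)=\det(sI-\Fn)\det(sI-A_W)\,g\big(s,W(s)V(s)\big).
\end{equation}
The design regulates degree $N$ at rate $\alpha$ if and only if, for every plant, this function has no zero in $\CC_\alpha$.
\end{lem}

\begin{proof}
Open the loop at $\uid$. The resulting cascade has characteristic function
\[
s^{p(N+1)}\det(sI-A)\det(sI-\An)\det(sI-A_W),
\]
and $x-\chi=(\Rn\Bn+\Xi W)\uid$. The return difference is therefore
\[
I-\K(\Rn\Bn+\Xi W)=(I-\K\Rn\Bn)(I+V\Xi W).
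\]
Now \eqref{eq:detF} and $\det(I+V\Xi W)=\det(I+WV\Xi)$ give \eqref{eq:h}.

It remains to show that stability implies regulation, for which we follow \cite{cm}. Since $h(0)\ne0$, matching coefficients from the highest power downwards gives a closed-loop solution that is a polynomial of degree at most $N$. On this solution, $e-C\chi=0$ by \eqref{eq:imp}. The filter acts on polynomials through its Taylor series at the origin, so $u=\uid$. Then $\chi$ is a polynomial solution of $\dot\chi=\An\chi$, whence $\chi=0$ and $e=0$. Every other solution converges to this one.
\end{proof}

To raise the degree of a design by $\ell\ge0$, we use
\[
\phi(s)=\Big(\frac{s}{s+\epsilon}\Big)^{\ell},\qquad
\delta(s)=s\big(1-\phi(s)\big)=\epsilon\sum_{i=1}^{\ell}\Big(\frac{s}{s+\epsilon}\Big)^i,\qquad \epsilon>0.
\]
Since $|s|\le|s+\epsilon|$ on $\CC_{\epsilon/2}$,
\begin{equation}\label{eq:delta}
|\phi(s)|\le1,\qquad |\delta(s)|\le\min\{\ell\epsilon,\,2|s|\},\qquad s\in\CC_{\epsilon/2}.
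\end{equation}
Given a design of degree $N_0$, its \emph{lift} to degree $N=N_0+\ell$ is defined by
\begin{equation}\label{eq:lift}
K_x'=K_x,\qquad \K_\eta'=\phi^{-1}\K_\eta,\qquad W'=I-\phi\,(I-W).
\end{equation}
Primes refer to the lift. The matrix $\K_\eta'$ is a polynomial in $1/s$ of degree at most $N+1$, with no constant term. Since $[\,\Upsilon\ \cdots\ D^N\Upsilon\,]$ is nonsingular for the internal model of degree $N$, there is exactly one gain $K_\eta'$ that realizes it.

\begin{lem}\label{lem:lift}
For each design of degree $N_0$ there are $\epsilon_0,c_0>0$ with the following property. For all $\ell\ge0$ and $0<\epsilon\le\epsilon_0/(\ell+1)$, the lift is a design of degree $N_0+\ell$, the matrices $\Fn'$ and $A_W'$ have no eigenvalue in $\CC_{\epsilon/2}$, and
\begin{equation}\label{eq:close}
\|V'-V\|+\|W'-W\|+\|s(W'-W)\|\le c_0|\delta(s)|,\qquad s\in\CC_{\epsilon/2}.
\end{equation}
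\end{lem}

\begin{proof}
Choose $\epsilon_0$ so that $\Fn$ and $A_W$ have no eigenvalue in $\CC_{\epsilon_0}$. The filter $W'$ is strictly proper, each of its poles is $-\epsilon$ or a pole of $W$, and $I-W'=O(s^{N_0+\ell+1})$. Also $W'-W=\delta\,(I-W)/s$. Both $(I-W)/s$ and $I-W$ are bounded on $\CC_{\epsilon_0}$, which proves the claims about the filter.

For the gains, add inputs $d$ and $v$ to the original unfiltered nominal loop:
\[
\dot x=\An x+\Bn u+d,\qquad \dot\eta=D\eta+\Upsilon y,\qquad y=Cx+v,\qquad u=K_xx+K_\eta\eta.
\]
Write $y=Sv+S_dd$ and $u=T_vv+T_ud$. By \eqref{eq:imp}, $y=0$ at every equilibrium, so $S(0)=0$ and $S_d(0)=0$. Hence $S/s$, $S_d\,(sI-\An)/s$ and $T_v$ are bounded on $\CC_{\epsilon_0}$.

The lifted gains correspond to the feedback $v=(\phi^{-1}-1)Cx$, or equivalently $v=(1-\phi)y$. The transfer matrix from $v$ to $Cx$ is $S-I$, so \eqref{eq:detF} gives
\begin{align*}
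\det(sI-\Fn')&=s^{p\ell}\det(sI-\Fn)\det\big(I-(\phi^{-1}-1)(S-I)\big)\\
&=(s+\epsilon)^{p\ell}\det(sI-\Fn)\det(I-\delta S/s).
\end{align*}
Solving the same feedback for $u$ gives
\[
V'-V=-\delta\,T_v\,(I-\delta S/s)^{-1}\,S_d\,(sI-\An)/s.
\]
By \eqref{eq:delta}, $|\delta|\le\epsilon_0$ on $\CC_{\epsilon/2}$. After reducing $\epsilon_0$, we have $\|\delta S/s\|\le1/2$ there, and the remaining claims follow.
\end{proof}

\begin{rem}
The factor $1-\phi$ is not small: for $\ell\ge1$ it equals one at the origin. However, it only multiplies transfer matrices that already vanish there. The size of the perturbation is therefore $\ell\epsilon$, and $\epsilon$ needs to decrease only like $1/\ell$.
\end{rem}

\section{Partially unknown systems}\label{sec:robust}

We can now state the main result. Interior points of $\U$ are taken in the space of all real pairs $(A,B)$.

\begin{thm}\label{thm:main}
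Under Assumption~\ref{asm}, suppose that one of the following holds:
\begin{enumerate}
\item[(a)] some design of degree $N_0$ makes the closed loop exponentially stable for every plant;
\item[(b)] some controller that measures only $e$ regulates degree $0$, in which case we set $N_0=0$.
\end{enumerate}
Then there is $c>0$ such that, for every $N\ge N_0$, some design of degree $N$ regulates degree $N$ at rate $c/(N+1)$. The filters can be chosen with $\|sW\|_\infty$ bounded independently of $N$.

Suppose in addition that $\bar\tau>0$, or that $\U$ has an interior point with $\operatorname{rank}CB<p$ or with a zero in $\CC_0$. Then there is $c'<\infty$ such that
\begin{equation}\label{eq:law}
\frac{c}{N+1}\le\alpha_N^{\mathrm f}\le\alpha_N^\star\le\frac{c'}{N+1},\qquad N\ge N_0.
\end{equation}
\end{thm}

\begin{proof}
The last inequality in \eqref{eq:law} is Theorem~\ref{thm:limit} below. We prove the existence statement in three steps.

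\emph{Step 1: a uniform margin.} Let $Z$ be a proper stable transfer matrix such that $g(s,Z(s))\ne0$ on $\CC_0$ for every plant. We claim that there are $\beta,r>0$ and $\epsilon_*\in(0,1)$ such that $g(s,Z')\ne0$ for every plant whenever $s\in\CC_\beta$ and
\begin{equation}\label{eq:margin}
\|Z'-Z(s)\|\le\epsilon_*\ \text{ if }|s|\le r,\qquad
\|Z'\|\le\|Z(s)\|+1\ \text{ if }|s|>r.
\end{equation}
First take $\beta$ so that $Z$ and $\Rn$ are bounded on $\CC_\beta$. As $|s|\to\infty$ in this half-plane, $\Xi(s)\to0$ uniformly over the plants. By \eqref{eq:g}, this settles the case $|s|>r$ for large $r$. Next, $|g(s,Z(s))|$ has a positive minimum over the compact set of all plants and all $s\in\CC_0$ with $|s|\le r$. Uniform continuity settles the case $|s|\le r$ for small $\beta$ and $\epsilon_*$.

\emph{Step 2: (b) implies (a).} Let the controller in (b) be $u=-\K_e(s)e$. Its internal model control parameter \cite{mz} is $Y=(I+\K_e\Gn)^{-1}\K_e$. This is a nominal closed-loop transfer matrix, so it is proper and stable. Regulation of constant references gives $\Gn(0)Y_0=I_p$, where $Y_0=Y(0)$.

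Let $h_e$ be the characteristic function of this controller with a given plant, and $h_{e,\mathrm n}$ the one with $(\An,\Bn,0)$. From
\[
I+\K_eCRBe^{-s\tau}=(I+\K_e\Gn)(I+YC\Xi)
\]
we obtain $g(s,YC)=\det(sI-\An)\,h_e/h_{e,\mathrm n}$, which has no zero in $\CC_0$. By Step~1, the same is true of $g(s,\tilde YC)$ for every plant, where $\tilde Y=Y/(1+\sigma s)^2$ and $\sigma>0$ is small.

Take the gains of degree $0$ given by $K_x=0$ and $\K_\eta=-kY_0/s$. As $k\downarrow0$, $n$ eigenvalues of $\Fn$ approach those of $\An$. The other $p$ equal $-k+o(k)$, because $\Gn(0)Y_0=I$. Thus $\Fn$ is Hurwitz for small $k>0$, as in \cite{davison}. For these gains,
\[
V=Y_0\big(sI/k+\Gn(s)Y_0\big)^{-1}C.
\]
The filter
\[
W(s)=\tilde Y(s)\big(sI/k+\Gn(s)Y_0\big)\Gn(0)+\frac{I-Y_0\Gn(0)}{s+1}
\]
is stable and strictly proper, and it satisfies $W(0)=I$ and $WV=\tilde YC$. Lemma~\ref{lem:test} gives (a).

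\emph{Step 3: lifting.} For the design in (a), \eqref{eq:h} shows that Step~1 applies to $Z=WV$. Lift this design with $\ell=N-N_0$ and $\epsilon=2c/(N+1)$, where $0<c\le\min\{\beta,\epsilon_0/2\}$. On $\CC_{\epsilon/2}$ we have $|\delta|\le2c$. By \eqref{eq:close}, we can choose $c$, independently of $N$, so that $\|W'V'-WV\|\le\epsilon_*$ there.

Lemma~\ref{lem:lift} and \eqref{eq:margin} now show that none of the three factors in \eqref{eq:h} vanishes on $\CC_{\epsilon/2}$ for the lift. It therefore regulates degree $N$ at rate $c/(N+1)$. Finally, $\|sW'\|_\infty\le\|sW\|_\infty+2c_0c$.
\end{proof}

\begin{rem}[Relation to the small-gain theorem]
The hypotheses of \cite[Theorem~1]{cm} give (a) with $\U=\{(\An,\Bn),(A,B)\}$ and $\bar\tau=0$. At $N=N_0$, the lift is the original design. Condition (a) is necessary for the conclusion of Theorem~\ref{thm:main}, whereas \eqref{eq:sg} can fail for every design even when (a) holds (Section~\ref{sec:examples}). The number $\|sW\|_\infty$ is the $L_2$ gain from $\uid$ to $\dot u$, so the filter keeps its smoothing effect as $N$ grows.
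\end{rem}

Theorem~\ref{thm:main} changes both the gains and the filter. For stable plants, we can keep given gains and use a static test. Define
\[
\Theta=V\Xi,\qquad J=I_m+\Theta(0).
\]
The matrix $J$ does not depend on $\tau$. The identity $S_d(0)=0$ in the proof of Lemma~\ref{lem:lift} reads $\Gn(0)V(0)=C$. Hence, for square plants, $J$ is also independent of the gains and of $N$:
\begin{equation}\label{eq:J}
J=(C\An^{-1}\Bn)^{-1}CA^{-1}B\qquad\text{if }m=p.
\end{equation}
Our condition is
\begin{equation}\label{eq:static}
J\text{ has no eigenvalue in }(-\infty,0]\text{ for any }(A,B)\in\U.
\end{equation}
Equivalently, $I+t(J-I)$ is nonsingular on $\U$ for all $t\in[0,1]$. In that case, set
\[
\kappa=\max_{\U,\ t\in[0,1]}\big\|(I+t(J-I))^{-1}\big\|,\qquad \nu=\max_{\U}\|J-I\|.
\]

\begin{thm}\label{thm:static}
Let $A$ be Hurwitz for all $(A,B)\in\U$. Fix $N$, $\bar\tau$, and any gains for which $\Fn$ is Hurwitz. Choose $\beta>0$ so that neither $\Fn$ nor any $A$ has an eigenvalue in $\CC_\beta$. Choose $\gamma>0$ so that $\|\Theta(s)-\Theta(0)\|\le\gamma|s|$ on $\CC_\beta$ for every plant.

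(i) Suppose that \eqref{eq:static} holds. Take an integer $q\ge\max\{1,10\kappa\nu\}$, and let
\begin{equation}\label{eq:filter}
W_1(s)=1-\Big(\frac{s}{s+\epsilon}\Big)^N\,\frac1q\sum_{i=1}^q\frac{s}{s+2^i},\qquad \epsilon=\frac1{q(N+1)}.
\end{equation}
For every cutoff $0<\omega_c\le1/(2^{q+2}\kappa\gamma)$, the design with $W(s)=W_1(s/\omega_c)I_m$ regulates degree $N$ at rate
\[
\alpha=\min\Big\{\beta,\ \frac{\omega_c}{2q(N+1)}\Big\}.
\]

(ii) Suppose that \eqref{eq:static} fails. For every stable, strictly proper, real scalar filter $W_1$ with $W_1(s)=1+O(s^{N+1})$, the design with $W(s)=W_1(s/\omega_c)I_m$ fails to stabilize some plant for all sufficiently small $\omega_c$.
\end{thm}

\begin{proof}
The constants $\beta$ and $\gamma$ exist because the set of plants is compact and $\Theta$ is analytic and uniformly bounded on $\CC_\beta$.

(i) Let $W_0(s)=\frac1q\sum_{i=1}^q2^i/(s+2^i)$, so that $W_1=1-\phi(1-W_0)$ with $\ell=N$. On $\CC_0$, each term $2^i/(s+2^i)$ has real part in $[0,1]$. Its imaginary part has modulus at most $\min\{|s|/2^i,\,2^i/|s|\}$, and these bounds sum to at most $4$. Thus $W_0(s)$ is within $4/q$ of $[0,1]$ on $\CC_0$.

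On $\CC_1$ we have
\[
|dW_0/ds|\le2,\qquad |1-W_0|\le\min\{1,|s|\},\qquad |sW_0|\le2^q.
\]
Since $W_1-W_0=\delta(1-W_0)/s$, it follows from \eqref{eq:delta} that, on $\CC_{\epsilon/2}$,
\[
\operatorname{dist}\big(W_1(s),[0,1]\big)\le\frac4q+\epsilon+N\epsilon=\frac5q,\qquad |sW_1(s)|\le2^q+1.
\]

Given $s\in\CC_\alpha$, choose $t\in[0,1]$ within $5/q$ of $W_1(s/\omega_c)$. Then
\[
\big\|W(s)\Theta(s)-t(J-I)\big\|\le\frac{5\nu}{q}+(2^q+1)\omega_c\gamma<\frac1\kappa.
\]
Hence $I+W\Theta$ is nonsingular on $\CC_\alpha$. The eigenvalues of $A$, $\Fn$ and $A_W$ lie outside $\CC_\alpha$, so Lemma~\ref{lem:test} applies.

(ii) Let some $J$ have an eigenvalue $\lambda\le0$. If $\lambda=0$, then $h(0)=0$. If $\lambda<0$, there is a real $s_0>0$ with $W_1(s_0)=1/(1-\lambda)$, because $W_1(0)=1$ and $W_1(\infty)=0$. As $\omega_c\downarrow0$,
\[
\det\big(I+W_1(s)\Theta(\omega_cs)\big)\longrightarrow\det\big(I+W_1(s)(J-I)\big)
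\]
locally uniformly in $\re s>0$. The limit vanishes at $s_0$ and tends to one at infinity. By Hurwitz's theorem, $h$ has a zero in the open right half-plane for all small $\omega_c$.
\end{proof}

Geometrically spaced lags are familiar from constant-phase approximation \cite{oustaloup}. In \eqref{eq:filter}, they keep the values of the filter close to the segment $[0,1]$, which any admissible scalar filter must cover.

For norm-bounded uncertainty, the static test is exact.

\begin{cor}\label{cor:ball}
Let $m=p$ and $\U=\{(A,B):\|\Delta A\|\le r_A,\ \|\Delta B\|\le r_B\}$, with every $A$ Hurwitz. The following are equivalent:
\begin{enumerate}
\item[(i)] no pair in $\U$ has a zero at the origin;
\item[(ii)] for every $N$, every $\bar\tau$ and all gains with $\Fn$ Hurwitz, some filter gives a design that regulates degree $N$;
\item[(iii)] some controller regulates degree $0$ when $\bar\tau=0$.
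\end{enumerate}
If they hold, there is $c>0$, independent of $N\ge0$ and $\bar\tau>0$, such that
\begin{equation}\label{eq:joint}
\frac{c}{(N+1)(1+\bar\tau)}\le\alpha_N^{\mathrm f}\le\alpha_N^\star\le\frac{24}{(N+1)\bar\tau}.
\end{equation}
\end{cor}

\begin{proof}
Stabilizing gains of degree $0$ exist by the low-gain construction above, with $Y_0=\Gn(0)^{-1}$. Thus (ii) implies (iii). Under (iii), the equilibrium equations $Ax+Bu=-Pw$ and $Cx=-Qw$ are solvable for all constant right-hand sides, which is (i).

Assume (i), and evaluate all transfer matrices at $s=0$. For $t\in[0,1]$, let
\[
U_t=-t\,\Gn^{-1}C\Rn,\qquad X_t=\Rn(I+\Bn U_t).
\]
Then
\[
\Delta A\,X_t+\Delta B\,U_t-I=AX_t+BU_t=A\big(I+t\,\Xi\,\Gn^{-1}C\big)\Rn.
\]
This matrix is nonsingular exactly when $I+t(J-I)$ is. For a real vector $v$, the vectors $\Delta A\,X_tv+\Delta B\,U_tv$ fill the ball of radius $r_A\|X_tv\|+r_B\|U_tv\|$. Hence $I+t(J-I)$ is nonsingular throughout $\U$ if and only if
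\[
r_A\|X_tv\|+r_B\|U_tv\|<\|v\|\qquad\text{for all real }v\ne0.
\]
This holds at $t=0$, and it holds at $t=1$ by (i) and \eqref{eq:J}. The left-hand side is convex in $t$, so it holds on $[0,1]$. This proves \eqref{eq:static}, and Theorem~\ref{thm:static} gives (ii).

For the lower bound in \eqref{eq:joint}, fix a design of degree $0$. Choose $0<\epsilon_1\le\epsilon_0$ so that neither $\Fn$ nor any $A$ has an eigenvalue in $\CC_{\epsilon_1}$. Lift its gains to degree $N$ with parameter $2\beta=\epsilon_1/((N+1)(1+\bar\tau))$. By \eqref{eq:delta}, \eqref{eq:close} and $\beta\bar\tau\le\epsilon_1$, we have on $\CC_\beta$
\[
\|V'(s)\|\le c_1,\qquad \|V'(s)-V'(0)\|\le c_1|s|,\qquad \|\Xi(s)-\Xi(0)\|\le c_1(1+\bar\tau)|s|.
\]
Thus Theorem~\ref{thm:static} applies with $\gamma=c_2(1+\bar\tau)$. Here $c_1$ and $c_2$ are independent of $N$ and $\bar\tau$, and by \eqref{eq:J} so are $\kappa$ and $\nu$. Taking the smallest allowed $q$ and the largest allowed cutoff gives the lower bound. The upper bound is proved next.
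\end{proof}

\section{Limits on the decay rate}\label{sec:limits}

The following bounds apply to controllers of any order and structure.

\begin{thm}\label{thm:limit}
Under Assumption~\ref{asm}, let a controller regulate degree $N$ at rate $\alpha>0$.

(i) If $\bar\tau>0$, then
\begin{equation}\label{eq:bode}
(N+1)\,\alpha\bar\tau\le\frac mp\,\Phi(\alpha\bar\tau),\qquad
\Phi(a)=\sqrt{1+\frac a\pi}\,\Big(4+2\ln\Big(6+\frac a{19}\Big)\Big).
\end{equation}
Consequently, $(N+1)\alpha\bar\tau$ is bounded by a constant that depends only on $m/p$. For $m=p$, it is less than $24$.

(ii) If $\U$ has an interior point with $\operatorname{rank}CB<p$ or with a zero in $\CC_0$, then $(N+1)\alpha$ is bounded by a constant that depends only on $\U$ and $C$.
\end{thm}

Part (i) uses a sensitivity integral of Bode type \cite{fl}. Such an argument needs a bound on the sensitivity, and stability alone supplies none. We obtain one by averaging over the delay, with the probability density $\mu(\tau)=6\tau(1-\tau)$ on $[0,1]$.

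\begin{lem}\label{lem:avg}
Let $s\ne0$ and $\lambda\in\CC$ satisfy $1+\lambda e^{-s\tau}\ne0$ for all $\tau\in[0,1]$, and set
\[
\Sigma(s,\lambda)=\int_0^1\frac{\mu(\tau)\,d\tau}{1+\lambda e^{-s\tau}}.
\]
Then $|\Sigma(s,\lambda)|\le16/|s|+3+|s|/19$. If $s=j\omega$ and $|\lambda|<1$, then also $|\Sigma(s,\lambda)|\le1+(2\pi/\omega)^2$.
\end{lem}

\begin{proof}
For $z\notin[0,1]$,
\[
\int_0^1\frac{\mu(\tau)}{\tau-z}\,d\tau=3-6z+\mu(z)\log\frac{z-1}{z}.
\]
This function vanishes at infinity. Its boundary values on $[0,1]$ have real part at most $3+6/\mathrm e$ and imaginary part at most $3\pi/2$ in modulus. By the maximum principle, its modulus is at most $8$.

The case $\lambda=0$ is trivial. Otherwise, write $-\lambda e^{-s\tau}=e^y$ with $y=y_0-s\tau$. This segment is covered by $k\le2+|s|/(2\pi)$ consecutive strips $|\im y-2\pi i|\le\pi$, with $i$ an integer. On their union,
\[
\frac1{1-e^y}=r(y)-\sum_i\frac1{y-2\pi ji},
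\]
where the sum has $k$ terms and $r$ is bounded and analytic. On the two outer edges, $e^y<0$ and $|y-2\pi ji|\ge\pi$. The maximum principle for bounded functions on a strip gives $|r|\le1+k/\pi$. Integrating along the segment, which avoids the poles, yields
\[
|\Sigma|\le\frac{8k}{|s|}+1+\frac k\pi\le\frac{16}{|s|}+1+\frac6\pi+\frac{|s|}{2\pi^2}.
\]
This proves the first bound.

Two integrations by parts give $|\int_0^1\mu(\tau)e^{-j\omega\tau}d\tau|\le24/\omega^2$. For $|\lambda|<1$, expansion in a geometric series then gives $|\Sigma-1|\le\sum_{i\ge1}24/(i\omega)^2=(2\pi/\omega)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $E(s)$ be the closed-loop transfer matrix from a disturbance $v$ in the state equation to $e$. For polynomial $v$ of degree at most $N$, the steady-state error is $\sum_{i\le N}E^{(i)}(0)v^{(i)}/i!$. Regulation therefore forces
\begin{equation}\label{eq:flat}
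E(s)=O(s^{N+1}).
\end{equation}

(i) We use only the nominal pair, and rescale time so that $\bar\tau=1$. Let $L(s)$ be the strictly proper $m\times m$ loop transfer matrix at the plant input, with the sign for which
\[
H(s,z):=\det(sI-M_0-zM_1)=\det(sI-M_0)\det(I+zL(s)).
\]
For a disturbance $Pw=\Bn v$, the transfer matrix from $v$ to $u(t-\tau)+v$ is $S_\tau=(I+e^{-s\tau}L)^{-1}$. Its state-space form is
\[
S_\tau(s)=I+e^{-s\tau}\tilde C\,(sI-M_0-e^{-s\tau}M_1)^{-1}\tilde B
\]
with constant $\tilde B,\tilde C$. It is therefore continuous in $(s,\tau)\in\CC_\alpha\times[0,1]$ and analytic in $s$. Also, $S_\tau-I=O(|e^{-s\tau}|/|s|)$ for large $|s|$, uniformly in $\tau$. Define
\[
\bar S(s)=\int_0^1\mu(\tau)S_\tau(s)\,d\tau,\qquad f=\det\bar S.
\]
Then $f$ is bounded and continuous on $\CC_\alpha$ and analytic in its interior. By dominated convergence, $f(s)=1+o(1/s)$ as $s\to+\infty$ along the real axis.

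By \eqref{eq:flat}, $\Gn S_\tau=O(s^{N+1})$ for each $\tau$, and so $\Gn\bar S=O(s^{N+1})$. Complete $\Gn$ by $m-p$ constant rows to a matrix that is invertible at the origin. Taking determinants shows that $f$ has a zero of order at least $p(N+1)$ there.

We next bound $f$. If $s\in\CC_\alpha\setminus\{0\}$ is not an eigenvalue of $M_0$, each eigenvalue $\lambda_i$ of $L(s)$ satisfies the hypothesis of Lemma~\ref{lem:avg}. Triangularizing $L(s)$ gives $f(s)=\prod_i\Sigma(s,\lambda_i)$. By the lemma and continuity,
\begin{equation}\label{eq:f1}
|f(s)|\le\big(16/|s|+3+|s|/19\big)^m,\qquad s\in\CC_\alpha\setminus\{0\}.
\end{equation}

For $|\omega|\ge2\pi$, the numbers $e^{-j\omega\tau}$ cover the unit circle, so $H(j\omega,\cdot)$ has no zero on that circle. By the argument principle, its number of zeros in the unit disc is constant on each of the two frequency rays. This number is zero for large $|\omega|$. Hence $j\omega$ is not an eigenvalue of $M_0$, and all eigenvalues of $L(j\omega)$ have modulus less than one. Lemma~\ref{lem:avg} gives
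\begin{equation}\label{eq:f2}
|f(j\omega)|\le\big(1+(2\pi/\omega)^2\big)^m,\qquad |\omega|\ge2\pi.
\end{equation}

To combine these bounds, we need a contour that passes to the left of the origin and follows the imaginary axis at high frequency. On $\re\zeta\ge0$, let
\[
\varphi(\zeta)=\zeta-\frac{\alpha}{2\pi}\Big(\sqrt{\zeta^2+4\pi^2}-\zeta\Big),
\]
where the root is positive for $\zeta>0$. The bracket is bounded, and its modulus is at most $2\pi$ on the imaginary axis. Thus $|\varphi(\zeta)-\zeta|\le\alpha$, and $f\circ\varphi$ is bounded and analytic in $\re\zeta>0$ and continuous up to the axis. It has a zero of order at least $p(N+1)$ at
\[
\zeta_0=\frac{\alpha}{\sqrt{1+\alpha/\pi}},
\]
where $\varphi$ vanishes.

For $|\omega|\le2\pi$ we have $|\omega|\le|\varphi(j\omega)|\le2\pi+\alpha$. For $|\omega|\ge2\pi$, the point $\varphi(j\omega)$ is imaginary and has modulus at least $|\omega|$. Since $16/(2\pi)+3+2\pi/19<6$, the bounds \eqref{eq:f1} and \eqref{eq:f2} give $\ln|f(\varphi(j\omega))|\le m\Lambda(\omega)$, where
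\[
\Lambda(\omega)=\begin{cases}\ln(2\pi/|\omega|)+\ln(6+\alpha/19),&0<|\omega|\le2\pi,\\ (2\pi/\omega)^2,&|\omega|>2\pi.\end{cases}
\]
This function is nonnegative, and $\int_\R\Lambda=2\pi\big(4+2\ln(6+\alpha/19)\big)$.

The logarithm of the modulus of a bounded analytic function is at most the Poisson integral of its boundary values \cite{garnett}. Apply this after dividing out the Blaschke factor at $\zeta_0$. For real $\zeta>\zeta_0$, we obtain
\[
\ln|f(\varphi(\zeta))|\le p(N+1)\ln\frac{\zeta-\zeta_0}{\zeta+\zeta_0}+\frac{m}{\pi\zeta}\int_\R\Lambda.
\]
Multiply by $\zeta$ and let $\zeta\to\infty$. The left-hand side tends to zero, so $2p(N+1)\zeta_0\le(m/\pi)\int_\R\Lambda$. This is \eqref{eq:bode}.

The function $\Phi$ is increasing, and $\Phi(a)=o(a)$ as $a\to\infty$. Hence \eqref{eq:bode} bounds first $\alpha\bar\tau$, and then $(N+1)\alpha\bar\tau$, in terms of $m/p$. For $m=p$, we use $\Phi(24)<23.5$. A controller that achieves a rate also achieves every smaller one, so $\alpha\bar\tau\ge24$ is impossible. Thus $(N+1)\alpha\bar\tau\le\Phi(24)<24$.

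(ii) We first find an interior point with a zero in the open right half-plane. A zero on the imaginary axis moves there when a small positive multiple of $I$ is added to $A$. If instead $y^\top CB=0$ for a real $y\ne0$, set $\psi_z^\top=z\,y^\top C(zI-A)^{-1}$ for large real $z$. Then $\psi_z^\top\to y^\top C\ne0$, and
\[
B_z=B-\psi_z\psi_z^\top B/\|\psi_z\|^2\longrightarrow B.
\]
The pair $(A,B_z)$ is eventually interior, and it has the zero $z$.

Fix an interior pair $(A,B)$ with a zero $z$, $\re z>0$, and take $\tau=0$. There are vectors $\psi,y$, not both zero, with $\psi^*(zI-A)=y^*C$ and $\psi^*B=0$. Since $C$ has full row rank, $\psi\ne0$.

Let $X$ and $U$ be the closed-loop transfer matrices from $Pw$ to $x$ and $u$. From $(sI-A)X=I+BU$ we get $y^*CX(z)=\psi^*$. Hence some entry $f=(CX)_{il}$ satisfies $|f(z)|\ge c_1$, where $c_1>0$ does not depend on the controller or on $N$. By \eqref{eq:flat}, $f=O(s^{N+1})$.

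We now use the conformal mapping method of the gain margin problem \cite{tannenbaum}. Let $\varepsilon_l$ be the $l$th unit vector and $C_i$ the $i$th row of $C$. There is $r>0$, independent of $i$ and $l$, such that $(A+\theta\varepsilon_lC_i,B)\in\U$ for $\theta\in[-r,r]$. This perturbation multiplies $h$ by $1-\theta f$. Thus, on $\CC_\alpha$, the function $rf$ omits $(-\infty,-1]\cup[1,\infty)$.

The map $b\mapsto2b/(1+b^2)$ takes the unit disc conformally onto the complement of these rays. So $rf=2b/(1+b^2)$, where $b$ is analytic in $\re s>-\alpha$, $|b|<1$ and $b=O(s^{N+1})$. The bound $|f(z)|\ge c_1$ gives $|b(z)|\ge b_0$, where $b_0>0$ depends only on $rc_1$. By the Schwarz lemma and Bernoulli's inequality,
\[
b_0\le\Big|\frac{z}{z+2\alpha}\Big|^{N+1}\le\frac1{1+2(N+1)\alpha\re(1/z)}.
\]
This bounds $(N+1)\alpha$.
\end{proof}

\section{Examples}\label{sec:examples}

We revisit the two plants of \cite{cm}. All statements below are analytical.

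\subsection{Scalar plant}

Let $\An=-1$ and $\Bn=C=1$, so that $J=-B/A$. Every design has $T_x(0)=0$ and $T_u(0)=-1$. Hence \eqref{eq:sg} requires $|\Delta B|<1$, whatever the gains and the filter. Theorem~\ref{thm:static} covers every compact subset of $\{A<0,\ B>0\}$, for every degree and every delay bound.

The shape of the filter matters. For the prototype $W_1=1-(s/(s+1))^{N+1}$ used in \cite{cm},
\[
1+W_1(s)(J-1)=J+(1-J)\Big(\frac{s}{s+1}\Big)^{N+1}.
\]
For $0<J<1$ and $N\ge2$, this function has a zero in $\re s>0$ whenever $J/(1-J)<\cos^{N+1}(\pi/(N+1))$. The limit argument in Theorem~\ref{thm:static}(ii) then gives instability at all small cutoffs. This happens for every $J\in(0,1/2)$ once $N$ is large, for example for $J=0.3$ and $N=10$. The filter \eqref{eq:filter} succeeds in all these cases.

The same plant shows that the additional hypothesis for \eqref{eq:law} cannot be dropped. Let $\bar\tau=0$, with $B>0$ on $\U$. For any $\alpha>0$, use $u=-k\phi^{-1}e$ with $\ell=N+1$ and $\epsilon=2\alpha$. Then
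\[
h(s)=(s+2\alpha)^{N+1}\big(s+kB-\delta(s)-A\phi(s)\big).
\]
By \eqref{eq:delta}, the second factor has positive real part on $\CC_\alpha$ for large $k$. Hence $\alpha_N^\star=\infty$. With any $\bar\tau>0$, this drops to at most $24/((N+1)\bar\tau)$.

\subsection{A multivariable example}

The three-mass chain of \cite[Section~5.2]{cm} is stable and has
\[
m=p=2,\qquad C\Bn=0,\qquad \Gn(0)=\frac14\begin{bmatrix}2&2\\1&3\end{bmatrix}.
\]
Corollary~\ref{cor:ball} applies for all sufficiently small $r_A,r_B>0$. Since $C\Bn=0$, Theorem~\ref{thm:main} shows that the optimal rate has order $1/N$ even without delay.

Now keep $A=\An$ and let $B=\Bn\Omega$, where $\Omega$ is a rotation by an unknown angle $|\vartheta|\le\vartheta_0$. Then $J=\Omega$. At $s=0$, the matrix in \eqref{eq:sg} has the nonzero eigenvalues of $I-\Omega$, so the small-gain test requires $\vartheta_0<\pi/3$. The right-half-plane eigenvalue condition on $J$ requires $\vartheta_0<\pi/2$. Theorem~\ref{thm:static} applies for every $\vartheta_0<\pi$.

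\section{Conclusions}\label{sec:conclusions}

For a compact set of plants with a stable nominal model, raising the polynomial degree does not reduce the uncertainty that the decoupled architecture can tolerate, provided that the gains and the filter are lifted together. The resulting decay rate is at least of order $1/N$. Under an unknown input delay, or with a nonminimum-phase interior plant, no finite-dimensional LTI controller achieves a better order. For stable square plants with norm-bounded uncertainty, non-resonance alone decides solvability.

The constants in our bounds are not claimed to be sharp. The rates concern the closed-loop spectrum and do not bound the transient peak. The best constants, bounds on that peak, and the extension to time-varying delays remain open.

\end{document}
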